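# FUNCTIONS OF FINITE RANK AND SYMMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Whinston [16], following Dantzig, Eisenberg and Cottle [5], studied the pair of programs

$$
\begin{array}{ll}
\qquad\quad\text{I} & \qquad\quad\text{II}\\[2pt]
\text{Max. } K(x,y)-x'\dfrac{\partial K}{\partial x}\qquad & \text{Min. } K(x,y)-y'\dfrac{\partial K}{\partial y}\\[8pt]
\text{s. t. } \dfrac{\partial K}{\partial x}\ge 0 & \text{s. t. } \dfrac{\partial K}{\partial y}\le 0\\[8pt]
x\in R^n_+,\ y\in R^m_+ & x\in R^n_+,\ y\in R^m_+ .
\end{array}\tag{1.1}
$$

His main theorem [16, Theorem 2.2] asserts that when one program is solvable so is the other, with the same value, provided that:

(i) $K$ is twice continuously differentiable, convex in $x$ and concave in $y$;

(ii) both constraint sets have interior points.

Condition (ii) excludes many programs whose values are equal. Moreover, the examples in section 5 show that (i) and (ii) imply neither half of the conclusion. Our purpose is to find what does govern the equality of the values when the programs are merely feasible. We do this for functions of *finite rank*,

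$$K(x,y)=\sum_{k=1}^{N} f_k(x)\,g_k(y),$$

a class which contains the Lagrangian of every ordinary convex program.

Let $X$ and $Y$ be non-empty convex subsets of real vector spaces, and let $K$ be real valued and convex-concave on $X\times Y$. We call $K(\cdot,y)$ and $-K(x,\cdot)$ the *sections* of $K$, and put

$$\psi(y)=\inf_{x\in X}K(x,y),\qquad \varphi(x)=\sup_{y\in Y}K(x,y),\qquad \underline v=\sup_Y\psi\ \le\ \overline v=\inf_X\varphi. \tag{1.2}$$

Maximizing $\psi$ and minimizing $\varphi$ are the derivative-free forms of I and II. They are feasible when $\underline v>-\infty$ and $\overline v<+\infty$ respectively. Their values are those of (1.1) under the convention adopted in [16, footnote 3]:

(H) every section which is bounded below attains its infimum.

We prove the following.

1. If $K$ has finite rank and $-\infty<\underline v<\overline v<+\infty$, then some convex program with *a single constraint*, built from limits of non-negative combinations of sections and constants, already has a duality gap (Theorem 2.1). No topology on $X$ or $Y$, no smoothness and no interior point is required. For cones of functions, the absence of these one-constraint gaps is necessary as well as sufficient, in the sense of Theorem 2.2.

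2. On polyhedra, feasibility of both problems gives $\underline v=\overline v$ whenever the sections are sums of convex pieces of three kinds, drawn from fixed finite-dimensional spaces (Theorem 3.1). The kinds are analytic functions convex on the whole space, exponential polynomials convex on the polyhedron, and finite convex functions of one linear form.

3. The same holds for games with nonlinear constraints of these kinds, without a Slater point for either player (Theorem 4.1).

These theorems concern values. Solvability does not pass from one program to the other, even under (i), (ii) and all our hypotheses together. Finite rank cannot be dropped, and neither can (H) in the statements about (1.1).

Earlier results are of two sorts. Those for general $K$ impose a qualification: a definite Hessian in [5], local conditions of compactness type in Stoer [14] and Mangasarian and Ponstein [8], and relative interior or recession conditions in Rockafellar [10], [11, Section 37] and McLinden [9]. Bonenti and Martínez-Legaz [2] characterize $\underline v=\overline v$ for an individual $K$ by special directions of recession. The qualification-free results known to us concern either quadratic $K$, as in Cottle [4], or ordinary programs, where $K$ is affine in $y$. The closest are those of Rockafellar [12] for faithfully convex data, Kummer [7] for weakly analytic data, and Tseng [15], extending [13], for separable data. Theorem 2.1 converts statements about ordinary programs into statements about functions nonlinear in both variables, and permits different classes of functions on the two sides.

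We shall use the following facts about finite-dimensional spaces, from [11, Sections 6–8, 11 and 14].

(F1) Disjoint non-empty convex sets can be separated by a non-zero linear functional. The bipolar of a convex cone is its closure. If $B$ is convex, $g\in\operatorname{ri}B$ and $h\in\operatorname{cl}B$, then $(1-\lambda)h+\lambda g\in\operatorname{ri} B$ for $0<\lambda\le1$.

(F2) Let $h$ be continuous and convex on a closed convex set $Z$, and let $d$ be a direction of recession of $Z$. The slope $h^\infty(d)=\lim_{t\to\infty}h(x+td)/t\in(-\infty,+\infty]$ does not depend on $x\in Z$. When it is finite, $h(x+td)-t\,h^\infty(d)$ is non-increasing in $t$. If $h$ is bounded above on a sequence $x_k\in Z$ with $|x_k|\to\infty$ and $x_k/|x_k|\to d$, then $d$ is a direction of recession of $Z$ and $h^\infty(d)\le0$.

(F3) A convex function from $R^n$ to $[-\infty,+\infty)$ is finite everywhere or nowhere.

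The method is as follows. We regard the sections as points of a finite-dimensional space, as in the theory of separable games [6]. If the usual separation argument fails there, it produces a non-negative convex function which vanishes at every feasible strategy of one player, and we pass to its set of zeros. This is the facial reduction of Borwein and Wolkowicz [3]. The difficulty in the symmetric case is that limits of sections need not be sections. We overcome it by using a reduction of $Y$ to justify each reduction of $X$, in a single induction on both sets.

The link with (1.1) is given by the argument of [16, Theorem 1.2], which is credited there to Scarf.

**Theorem 1.1**

Let $X=R^n_+$ and $Y=R^m_+$, and let $K$ be differentiable, convex-concave and satisfy (H). Then I has value $\underline v$ and II has value $\overline v$, where an infeasible I or II has value $-\infty$ or $+\infty$ respectively. Program I is solvable exactly when $\psi$ attains a finite maximum, and II exactly when $\varphi$ attains a finite minimum.

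**Proof**

If $(x,y)$ is feasible for I and $u\ge0$, convexity gives

$$K(u,y)\ge K(x,y)+(u-x)'\frac{\partial K}{\partial x}\ge K(x,y)-x'\frac{\partial K}{\partial x}.$$

So the objective is at most $\psi(y)$. If $\psi(y)$ is finite, it is attained at some $x$. There $\partial K/\partial x\ge0$ and $x'\partial K/\partial x=0$, so $(x,y)$ is feasible with objective $\psi(y)$. Program II is treated in the same way.

q. e. d.

## 2. SYMMETRIC DUALITY THEOREMS

By a *cone on* $X$ we mean a convex cone $\mathcal C$ of real valued convex functions on $X$ which contains all constants and spans a finite-dimensional space. In such a space convergence is the same as pointwise convergence. For a non-empty convex $Z\subset X$, let $\mathcal C_Z$ be the closure of the set of restrictions to $Z$ of members of $\mathcal C$.

The *reductions* of $X$ are defined recursively. The set $X$ is a reduction. If $Z$ is a reduction, and $r\in\mathcal C_Z$ is non-negative and has a zero, then the convex set

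$$Z(r)=\{x\in Z\mid r(x)=0\}$$

is a reduction. We call $\mathcal C$ *regular* if, for all such $Z$ and $r$ and all $f\in\mathcal C_Z$,

$$\inf_{Z(r)}f=\sup_{s\ge0}\ \inf_Z\,(f+sr). \tag{2.1}$$

This says that the program Min. $f$ s. t. $r\le0$, $x\in Z$ has no duality gap. The left side of (2.1) is never smaller than the right. We call $\mathcal C$ *attaining* if, on each reduction $Z$, every member of $\mathcal C_Z$ which is bounded below attains its infimum.

The affine functions on a polyhedron form a regular and attaining cone, by linear programming. Since $(\mathcal C_Z)_{Z'}=\mathcal C_{Z'}$ for $Z'\subset Z$, both properties pass from $\mathcal C$ to $\mathcal C_Z$ when $Z$ is a reduction.

We say that $K$ *belongs to* $(\mathcal C,\mathcal D)$ if $\mathcal C$ and $\mathcal D$ are cones on $X$ and $Y$ with $K(\cdot,y)\in\mathcal C$ and $-K(x,\cdot)\in\mathcal D$ for all $x$ and $y$. A convex-concave function of finite rank always belongs to the pair of cones generated by its sections and the constants.

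In the next two lemmas $K$ belongs to $(\mathcal C,\mathcal D)$, and regularity is not assumed. Let $V$ be the space spanned by the constants and the functions $K(\cdot,y)$, with any norm. Let $B\subset V$ be the convex hull of the functions $K(\cdot,y)$. By concavity in $y$, each member of $B$ lies below some $K(\cdot,y)$. Hence

$$\inf_X g\le\underline v\quad (g\in B),\qquad\qquad h\le\varphi\quad(h\in\operatorname{cl}B). \tag{2.2}$$

**Lemma 2.1**

If $\overline v$ is finite, at least one of the following holds:

(a) some $h\in\operatorname{cl}B$ satisfies $h\ge\overline v$ on $X$;

(b) some non-zero, non-negative $r\in\mathcal C_X$ satisfies $K(\cdot,y)+sr\in\operatorname{cl}B$ for all $y\in Y$ and $s\ge0$.

**Proof**

The evaluations $g\mapsto g(x)$, $x\in X$, form a subset of the finite-dimensional space $V^*$. Choose $x_1,x_2,\dots$ whose evaluations are dense in this subset.

For each $k$ there is an $h_k\in B$ with $h_k(x_i)>\overline v-1/k$ for all $i\le k$. Otherwise separation in $R^k$ would give weights $\lambda_i\ge0$ of sum one with $\sum_i\lambda_i g(x_i)\le\overline v-1/k$ for all $g\in B$. Convexity in $x$ would then give $\varphi(\sum_i\lambda_ix_i)<\overline v$, which is impossible.

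If $(h_k)$ has a convergent subsequence, its limit is at least $\overline v$ at each $x_i$, hence everywhere, and (a) holds. If not, then $\|h_k\|\to\infty$ and we may assume $h_k/\|h_k\|\to r$. This $r$ is non-zero and lies in $\mathcal C_X$. It is non-negative at each $x_i$, hence everywhere. For large $k$ the function

$$\Big(1-\frac{s}{\|h_k\|}\Big)K(\cdot,y)+\frac{s}{\|h_k\|}\,h_k$$

lies in $B$, and it tends to $K(\cdot,y)+sr$.

q. e. d.

**Lemma 2.2**

Let $h\in\operatorname{cl}B$ satisfy $\inf_Xh>\underline v$. Then there is a non-zero $c\in\mathcal D_Y$ with $\inf_Yc=0$, such that $c(y)=0$ whenever $\psi(y)>-\infty$, and

$$h(x)\le\sup_{y\in Y}\,[K(x,y)-s\,c(y)]\qquad(x\in X,\ s\ge0). \tag{2.3}$$

**Proof**

Let $M$ be the convex cone of members of $V$ which are bounded below. It contains $h$ and all constants. Suppose that $g\in M\cap\operatorname{ri}B$. By (F1) and (2.2),

$$(1-\lambda)\inf_Xh+\lambda\inf_Xg\le\underline v\qquad(0<\lambda\le1),$$

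which is false for small $\lambda$. So $M$ and $\operatorname{ri}B$ are disjoint. Since $M$ is a cone, separation gives a non-zero $\ell\in V^*$ with $\ell\ge0$ on $M$ and $\ell\le0$ on $\operatorname{cl}B$. In particular $\ell(1)=0$ and $\ell(h)=0$. Put

$$c(y)=-\ell\big(K(\cdot,y)\big)\ge0 .$$

The function $c$ is non-zero, because $V$ is spanned by $1$ and the $K(\cdot,y)$. Its infimum is zero, because $\ell(h)=0$ and $h\in\operatorname{cl}B$. If $\psi(y)>-\infty$, then $K(\cdot,y)\in M$ and so $c(y)=0$.

The functional $\ell$ is non-negative on the non-negative members of $V$. By the bipolar theorem it is a limit of non-negative combinations of evaluations. Thus $c$ is a limit of non-negative combinations of the functions $-K(x,\cdot)$, and $c\in\mathcal D_Y$.

Finally, the linear functional $g\mapsto g(x)+s\,\ell(g)$ has the value $K(x,y)-s\,c(y)$ at $K(\cdot,y)$ and the value $h(x)$ at $h$. Since $h\in\operatorname{cl}B$, this gives (2.3).

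q. e. d.

**Theorem 2.1**

Let $K$ belong to a pair $(\mathcal C,\mathcal D)$ of regular cones. Then $\underline v=\overline v$ in each of the following cases:

(a) $\overline v<+\infty$ and $\underline v>-\infty$;

(b) $\overline v<+\infty$ and $\mathcal D$ is attaining;

(c) $\underline v>-\infty$ and $\mathcal C$ is attaining.

**Proof**

Case (c) is case (b) for $-K$ with the variables exchanged. We prove (a) and (b) together by induction on

$$\dim\operatorname{span}\mathcal C+\dim\operatorname{span}\mathcal D .$$

Passing to the zero set of a non-zero function in $\mathcal C_X$ or $\mathcal D_Y$ lowers this number, because the restriction map annihilates that function. We assume the result for all smaller values. We may also assume that $\overline v$ is finite.

*Step 1.* We show that

$$\inf_Xh\le\underline v\qquad\text{for all } h\in\operatorname{cl}B. \tag{2.4}$$

Suppose that $h$ violates (2.4). Take $c$ from Lemma 2.2 and let $Y'=Y(c)$. This set is non-empty: in case (a) because $\psi$ is finite somewhere, and in case (b) because $c$ attains its infimum. Regularity of $\mathcal D$, applied to $-K(x,\cdot)$ and $c$, together with (2.3), gives

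$$\sup_{y\in Y'}K(x,y)=\inf_{s\ge0}\ \sup_{y\in Y}\,[K(x,y)-s\,c(y)]\ge h(x)\qquad(x\in X).$$

On $X\times Y'$ the function $K$ belongs to the regular pair $(\mathcal C,\mathcal D_{Y'})$. Its upper value there is at most $\overline v$. Its lower value there is $\underline v$, since $\psi=-\infty$ outside $Y'$. Thus (a) or (b) still holds, and the induction hypothesis yields

$$\inf_Xh\le\inf_{x\in X}\sup_{y\in Y'}K(x,y)=\underline v .$$

This contradiction proves (2.4).

*Step 2.* Apply Lemma 2.1. Under its first alternative, (2.4) gives $\overline v\le\underline v$ at once.

Under the second, (2.2) gives $K(x,y)+s\,r(x)\le\varphi(x)$ for all $s\ge0$. Hence $X'=X(r)$ contains every point at which $\varphi$ is finite, and in particular it is non-empty. On $X'\times Y$ the function $K$ belongs to the regular pair $(\mathcal C_{X'},\mathcal D)$. Its upper value there is $\overline v$, and its lower value is at least $\underline v$, so (a) or (b) still holds. Using in turn the induction hypothesis, the regularity of $\mathcal C$, and (2.4), we obtain

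$$\overline v=\sup_{y\in Y}\ \inf_{x\in X'}K(x,y)=\sup_{y\in Y}\ \sup_{s\ge0}\ \inf_{x\in X}\,[K(x,y)+s\,r(x)]\le\underline v .$$

q. e. d.

Regularity cannot be weakened if the conclusion is to hold on all reductions.

**Theorem 2.2**

For a cone $\mathcal C$ on $X$ the following are equivalent.

(a) $\mathcal C$ is regular.

(b) For every reduction $Z$, every convex set $Y$ with a regular cone $\mathcal D$, and every $K$ on $Z\times Y$ belonging to $(\mathcal C_Z,\mathcal D)$, the values $\underline v$ and $\overline v$ are equal whenever both are finite.

**Proof**

Theorem 2.1 shows that (a) implies (b). Suppose that (2.1) fails for some $Z$, $f$ and $r$. Its left side $\beta$ is then finite. Choose a real $\theta$ strictly between the two sides. Let $Y=[0,1]\times R_+$, let $\mathcal D$ be the affine functions, and put

$$K(x,y)=y_1\,[f(x)-\theta]+y_2\,r(x).$$

Then $\varphi=f-\theta$ on $Z(r)$ and $\varphi=+\infty$ elsewhere, so $\overline v=\beta-\theta>0$. Also $\psi(y)=0$ if $y_1=0$, and $\psi(y)<0$ if $y_1>0$. Hence $\underline v=0$, and (b) fails.

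q. e. d.

**Theorem 2.3**

Let $K$ be differentiable on $R^n_+\times R^m_+$, satisfy (H), and belong to a pair of regular cones.

(a) If I and II are feasible, their values are finite and equal.

(b) If both are solvable, they have a common solution.

(c) If both cones are attaining and either program is solvable, then the other is feasible and has the same value.

**Proof**

Parts (a) and (c) follow from Theorems 1.1 and 2.1. In (b), let $y^0$ maximize $\psi$ and let $x^0$ minimize $\varphi$. By (a), $\psi(y^0)=\varphi(x^0)$, so $(x^0,y^0)$ is a saddle point. The proof of Theorem 1.1 shows that it is feasible for both programs, with both objectives equal to $K(x^0,y^0)$.

q. e. d.

## 3. APPLICATION TO PROGRAMMING PROBLEMS

### 3.1 Analytic, Exponential and Separable Data

An *exponential polynomial* is a finite sum $\sum_jp_j(x)\exp(b_j'x)$ with real polynomials $p_j$ and real vectors $b_j$. For a non-empty polyhedron $P\subset R^n$, let $\mathcal T(P)$ be the set of functions on $P$ of the form

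$$g(x)+e(x)+\sum_{i=1}^{k}q_i(a_i'x), \tag{3.1}$$

where

(A) $g$ is real analytic and convex on $R^n$;

(E) $e$ is an exponential polynomial which is convex on $P$;

(S) each $q_i$ is a finite convex function on $R$, not necessarily differentiable.

A family in $\mathcal T(P)$ is of *finite type* if its members can be written in the form (3.1) with the same $a_1,\dots,a_k$, and with each of $g,e,q_1,\dots,q_k$ confined to a fixed finite-dimensional space. The cone generated by such a family and the constants is again of finite type.

**Lemma 3.1**

If $\mathcal C$ is a cone of finite type on $P$, and $Z\subset P$ is a non-empty polyhedron, then $\mathcal C_Z\subset\mathcal T(Z)$.

**Proof**

Let $h_\nu\in\mathcal C$ converge on $Z$, and fix $z\in\operatorname{ri}Z$. From the pieces $g$ and $e$ of $h_\nu$ subtract their tangents at $z$. From each $q_i$ subtract a supporting line at $a_i'z$. This expresses $h_\nu$ as an affine function $l_\nu$ plus pieces of the same kinds which are non-negative on $Z$ and vanish at $z$. The new pieces still lie in fixed finite-dimensional spaces.

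We have $l_\nu\le h_\nu$ on $Z$, with equality at the relative interior point $z$. So $l_\nu(x)$ is bounded in $\nu$ for each $x\in Z$, and the same follows for each non-negative piece. Along a subsequence, $l_\nu$ and all the pieces therefore converge on $Z$.

The limit of $l_\nu$ is affine. The limit of the pieces of kind (E) is an exponential polynomial convex on $Z$.

An analytic function on the affine hull $L$ of $Z$ is determined by its values on $Z$. Hence the pieces of kind (A) converge on all of $L$, within a finite-dimensional space of analytic functions. Their limit is analytic and convex on $L$. Composed with an affine projection onto $L$, it is of kind (A).

The limit of the $i$-th univariate pieces is convex on the closed interval $a_i'Z$. It is the restriction of a linear combination of finite convex functions on $R$, so it has finite slopes at any end points. Continuing it linearly gives a function of kind (S).

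q. e. d.

The next proof factors out directions of recession, a device familiar from existence theorems such as that of Belousov and Klatte [1].

**Lemma 3.2**

Let $Z\subset R^n$ be a polyhedron and let $f,r\in\mathcal T(Z)$, where $r$ is non-negative and has a zero. Then $Z(r)$ is a polyhedron and (2.1) holds.

**Proof**

Write $r$ in the form (3.1). Its pieces are convex and have sum zero on $Z(r)$, so each is affine there. By analyticity, $g$ and $e$ are affine on the affine hull $L$ of $Z(r)$. Each $q_i$ is affine on the closure $J_i$ of the interval $a_i'Z(r)$. Thus on the polyhedron

$$\{x\in Z\cap L\mid a_i'x\in J_i,\ i=1,\dots,k\}\supset Z(r)$$

the function $r$ agrees with an affine function. That function vanishes on $Z(r)$, hence on $L$. So this polyhedron equals $Z(r)$.

We prove (2.1) by induction on $n$ for the wider class of objectives $f=g_0+e_0$, where $g_0$ is any finite convex function on $R^n$ and $e_0$ is of kind (E). The case $n=0$ is trivial. Let $\beta=\inf_{Z(r)}f$ and suppose that (2.1) fails. Then $\beta$ is finite, and there are $\gamma<\beta$ and $x_\nu\in Z$ with

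$$f(x_\nu)+\nu\,r(x_\nu)\le\gamma\qquad(\nu=1,2,\dots).$$

A cluster point of $(x_\nu)$ would satisfy $r=0$ and $f\le\gamma$. So we may assume $|x_\nu|\to\infty$ and $x_\nu/|x_\nu|\to d$.

By (F2), $(f+sr)^\infty(d)\le0$ for every $s\ge0$. Since $r\ge0$, this forces $r^\infty(d)=0$ and $f^\infty(d)\le0$. Fix $x_0\in Z(r)$. The ray $x_0+td$, $t\ge0$, lies in $Z(r)$, where $f\ge\beta$. Hence $f^\infty(d)=0$ as well.

Every piece of $f$ and $r$ now has a finite slope along $d$. For $h$ equal to $f$, $r$ or one of their pieces, define on the polyhedron $\bar Z=Z+Rd$

$$\bar h(x)=\lim_{t\to\infty}\,[h(x+td)-t\,h^\infty(d)].$$

This function is convex, is at most $h$ on $Z$, and satisfies $\bar h(x+td)=\bar h(x)+t\,h^\infty(d)$.

*The limits have the required form.* An exponential polynomial has a finite expansion

$$e(x+td)=\sum_{\mu,j}c_{\mu j}(x)\,t^j\exp(\mu t),$$

whose coefficients are exponential polynomials. When its slope is finite, for $x\in\bar Z$ all terms growing faster than $t$ vanish, and $c_{01}(x)=e^\infty(d)$. Hence $\bar e=c_{00}$ on $\bar Z$, and for some $\kappa>0$

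$$(e-\bar e)(x+td)=O(\exp(-\kappa t))\qquad(t\to\infty). \tag{3.2}$$

The same applies to $e_0$. The limit $\bar g_0$ is defined on all of $R^n$, and it is finite at $x_0$ because $\bar f(x_0)\ge\beta$. By (F3) it is finite everywhere. So $\bar f$ is an objective of the permitted form.

Each piece of $r$ is affine on the ray $x_0+td$, $t\ge 0$. The analytic piece $g$ is then affine on the whole line, so $g^\infty(-d)=-g^\infty(d)$. Applying (F2) in both directions gives $\bar g=g$. A piece $q_i(a_i'x)$ with $a_i'd=0$ is also unchanged. If $a_i'd\ne0$, then $q_i$ is affine on the half-line $H_i=\{a_i'(x_0+td)\mid t\ge0\}$. Its limit is an affine function of $x$, equal to $q_i(a_i'x)$ whenever $a_i'x\in H_i$. Therefore $\bar r\in\mathcal T(\bar Z)$, $\bar r\ge0$ and $\bar r(x_0)=0$.

*Every zero of $\bar r$ comes from a zero of $r$.* Let $\bar r(x)=0$. Moving $x$ along $d$, we may assume that $x\in Z$ and that $a_i'x\in H_i$ whenever $a_i'd\neq0$. Consider the half-strip $S=[x_0,x]+R_+d\subset Z$. On $S$ we have $\bar r=0$ by convexity, and so

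$$r=r-\bar r=e-c_{00}\quad\text{on }S.$$

Thus $u(\lambda)=r(x_0+d+\lambda(x-x_0))$ agrees on $[0,1]$ with a function analytic on $R$. By convexity and (3.2),

$$0\le u(\lambda)\le(1-\lambda)\,r(x_0)+\lambda\,r(x+d/\lambda)=O(\exp(-\kappa/\lambda))\qquad(\lambda\downarrow0).$$

All Taylor coefficients of $u$ at $0$ vanish, so $r(x+d)=u(1)=0$. Consequently $x+td\in Z(r)$ for $t\ge1$, and $\bar f(x)\ge\beta$.

Both $\bar f$ and $\bar r$ are constant along $d$. We may therefore apply the induction hypothesis on $\bar Z\cap d^\perp$, which gives

$$\beta\le\inf_{\bar Z(\bar r)}\bar f=\sup_{s\ge0}\ \inf_{\bar Z}\,(\bar f+s\bar r)\le\sup_{s\ge0}\ \inf_Z\,(f+sr).$$

This contradicts the failure of (2.1).

q. e. d.

**Theorem 3.1**

Let $P\subset R^n$ and $Q\subset R^m$ be non-empty polyhedra. Let the families $\{K(\cdot,y)\mid y\in Q\}$ and $\{-K(x,\cdot)\mid x\in P\}$ be of finite type on $P$ and $Q$. If $\underline v>-\infty$ and $\overline v<+\infty$, then

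$$\sup_{y\in Q}\ \inf_{x\in P}K(x,y)=\inf_{x\in P}\ \sup_{y\in Q}K(x,y).$$

If $K$ is affine in $y$, the hypothesis $\underline v>-\infty$ may be omitted.

**Proof**

Apply Lemmas 3.1 and 3.2 at each stage in the formation of a reduction. They show that for a cone of finite type every reduction is a polyhedron and (2.1) holds on it. Such a cone is therefore regular, and Theorem 2.1(a) applies. For the last statement take $\mathcal D$ to be the affine functions and use Theorem 2.1(b).

q. e. d.

In particular, parts (a) and (b) of Theorem 2.3 hold for every differentiable $K$ on the orthants which satisfies (H) and has sections of finite type.

### 3.2 Ordinary Convex Programs

Let $f,F_1,\dots,F_m\in\mathcal T(P)$, and suppose that $F(x)\le0$ for some $x\in P$. Theorem 3.1 for $K=f(x)+y'F(x)$ gives

$$\inf\{f(x)\mid x\in P,\ F(x)\le0\}=\sup_{y\ge0}\ \inf_{x\in P}\,[f(x)+y'F(x)]. \tag{3.3}$$

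For data of kind (A) alone this is contained in [12], and for kind (S) alone it is essentially in [15]. Here the kinds may be mixed, and the exponential polynomials need be convex only on $P$.

### 3.3 Programs Nonlinear in Both Variables

Theorem 3.1 covers, whenever both problems are feasible,

$$K(x,y)=f_0(x)-g_0(y)+x'Ay+\sum_{k=1}^{p}f_k(x)\,u_k(y)-\sum_{l=1}^{q}w_l(x)\,g_l(y). \tag{3.4}$$

Here $f_k,-w_l\in\mathcal T(P)$ and $g_l,-u_k\in\mathcal T(Q)$, and all factors in the two sums are non-negative. Each section is then an affine function plus a non-negative combination of finitely many fixed members of $\mathcal T(P)$ or $\mathcal T(Q)$, so the sections are of finite type.

For example, on $R^3_+\times R^3_+$ take

$$K=[\cosh(x_1-x_2)-1]\log(1+y_3)-\log(1+x_3)\,[\cosh(y_1-y_2)-1]+K_0,$$

where $K_0$ is any function of the form (3.4) in $x_1,x_2,y_1,y_2$. The function $-\log(1+t)$ on $t\ge0$ is of kind (S), after linear continuation to the left. Now $\varphi$ can be finite only where $x_1=x_2$, and $\psi$ only where $y_1=y_2$. Neither problem has an interior feasible point, and on each side the sections have a common direction of recession.

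## 4. CONSTRAINED GAMES

In [16, Section 4] the strategy sets are defined by nonlinear inequalities and are assumed to have interior points. For the data of section 3, equality of the values does not need this assumption. Let

$$X=\{x\in P\mid F(x)\le0\},\qquad Y=\{y\in Q\mid G(y)\le0\}$$

be non-empty, where $F_1,\dots,F_k\in\mathcal T(P)$ and $G_1,\dots,G_l\in\mathcal T(Q)$.

**Theorem 4.1**

Let the two families of sections of $K$ on $P\times Q$ be of finite type. Suppose that $\sup_YK(x,\cdot)<+\infty$ for some $x\in X$, and that $\inf_XK(\cdot,y)>-\infty$ for some $y\in Y$. Then

$$\sup_{y\in Y}\ \inf_{x\in X}K(x,y)=\inf_{x\in X}\ \sup_{y\in Y}K(x,y).$$

**Proof**

For $(x,\lambda)\in P\times R^l_+$ and $(y,u)\in Q\times R^k_+$ put

$$L(x,\lambda;\,y,u)=K(x,y)+u'F(x)-\lambda'G(y).$$

Both families of sections of $L$ are of finite type. The supremum of $L$ over $(y,u)$ is $+\infty$ if $x\notin X$. If $x\in X$, it is $\sup_{y\in Q}[K(x,y)-\lambda'G(y)]$. By (3.3), applied to $-K(x,\cdot)$ and $G$, the infimum of this expression over $\lambda\ge0$ is $\sup_YK(x,\cdot)$.

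Thus $L$ has the same upper value as $K$ has on $X\times Y$. By symmetry it has the same lower value. Both are finite by hypothesis, and Theorem 3.1 applied to $L$ shows that they are equal.

q. e. d.

## 5. LIMITS ON FURTHER EXTENSIONS

We close with examples which show why the hypotheses and conclusions take the form they do. All variables are non-negative, and $t_+=\max(t,0)$.

*Conditions (i), (ii) and (H) do not give equal values.* Let

$$K=x_2+y_1(2-x_2)-\frac{y_1^2}{4}+y_2\,\frac{(x_2-1)_+^3}{(1+x_1)^2}.$$

The last fraction is the perspective of the convex function $t_+^3$ after an affine change of variables, so (i) holds. All points with $x_2<1$ and $y_1<1$ are feasible for I. All points with $x_2<1$ and $y_1>4$ are feasible for II. So (ii) holds.

We find $\psi(y)=2y_1-y_1^2/4$ for $y_1\le1$, and $\psi(y)=-\infty$ otherwise. Likewise $\varphi(x)=x_2+(2-x_2)^2$ for $x_2\le1$, and $\varphi(x)=+\infty$ otherwise. All the finite extrema are attained. By Theorem 1.1 both programs are solvable, with values $7/4$ and $2$. Thus Theorem 2.2 of [16] is false as stated, and finite rank without regularity is not enough.

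*Solvability is not transferred.* Let $K=-x+y\,(x-1)_+^3$. Conditions (i), (ii) and (H) hold, and the sections generate attaining cones of finite type. Program II is solved by $x=1$, with value $-1$. But $\psi(0)=-\infty$, and

$$\psi(y)=-1-\tfrac23\,(3y)^{-1/2}\qquad(y>0).$$

So I has the value $-1$ and no solution.

*Finite rank is needed.* Let $K=y/(1+x+y)$. Each section is of kind (S), so any finite number of the sections on one side generate a regular cone. Yet $\underline v=0$ and $\overline v=1$.

*Feasibility of one problem is not enough without attainment.* The sections of $K=y\exp(-x)$ are of finite type, but $\underline v=0$ and $\overline v=+\infty$.

*Condition (H) is needed for (1.1).* Let $K=y\exp(-x)+y-y^2/2$. Then $\underline v=\overline v=1/2$, and II is feasible with this value. The constraint of I forces $y=0$, so I has the value $0$.

*In kind (A), analyticity and convexity on $P$ alone are not enough.* The function

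$$K=x_2+y\,\frac{(1-x_2)^2}{1+x_1}$$

has finite rank, and is analytic and convex-concave on $R^2_+\times R_+$. Here $\underline v=0$ and $\overline v=1$.
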